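# Estimating Cell Probabilities in Contingency Tables under Dependence Constraints: Exact Geometric Programs and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Positive quadrant dependence is a standard way to say that two ordinal variables increase together. The constraint is convex neither in the cell probabilities nor in their logarithms, and the maximum likelihood estimator (MLE) has been computed by local search. We show that the problem is nevertheless exactly a geometric program (GP), for any number of variables and any choice of positively dependent pairs. Every stationary point of the constrained likelihood is a global maximum, and the MLE is unique on the nonempty cells. The log-likelihood can be maximized to within $\varepsilon$ in time polynomial in the sample size, the total number of levels and $\log(1/\varepsilon)$, even when the table has exponentially many cells. The GP and the absence of false maxima extend to positive upper orthant dependence.

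We then determine where this structure ends. If some pairs must be negatively dependent, an exact GP exists if and only if every cycle of constrained pairs contains an even number of negative ones. If all pairs must be negatively dependent, maximizing the likelihood is NP-hard, even for binary variables. Finally, fourteen of the sixteen two-way models defined by nonnegative generalized log odds ratios have exact GPs. The other two can have false maxima whenever there are at least four rows and four columns.

*Keywords*: balanced signed graph; generalized odds ratios; hidden convexity; NP-hardness; ordered marginals; orthant dependence; posynomial; quadrant dependence.

# 1 Introduction

A *monomial* in positive variables $z_1,\dots,z_d$ is a function $cz_1^{a_1}\cdots z_d^{a_d}$ with $c>0$ and real exponents. A *posynomial* is a finite sum of monomials. A *geometric program* (GP) has the form

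$$\text{minimize } f_0(z)\quad\text{subject to } f_j(z)\le 1,\quad j=1,\dots,r,$$

where the $f_j$ are posynomials. It becomes convex after taking logarithms, so it can be solved globally (Boyd et al. 2007).

Several constrained estimation problems for contingency tables have been written in this form. Bricker et al. (1997) treated nonnegative local log odds ratios, and Lim et al. (2009) treated stochastically ordered distributions. Wang et al. (2015) treated known marginals and ordered marginals or conditionals. They relax equalities to inequalities and restore the missing mass through a *pivotal cell*, and they propose geometric programming as a common framework for constrained tables. In each of these problems the constraints are already linear in the probabilities, the conditional probabilities or their logarithms. This leaves open whether the framework reaches models with no evident convexity.

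A central example is positive quadrant dependence (PQD; Lehmann 1966), which requires

$$P(X_a\ge i,\ X_b\ge j)\ \ge\ P(X_a\ge i)\,P(X_b\ge j)\quad\text{for all } i,j. \tag{1.1}$$

Negative quadrant dependence (NQD) is the reverse inequality. The PQD tables do not form a convex set, since they include every point mass. They are not convex in the log-linear parameters either. Up to normalization, the first two tables below are PQD, and their geometric mean, the third, is not:

$$\begin{pmatrix}49&1&25\\1&1&1\end{pmatrix},\qquad\begin{pmatrix}1&1&1\\1&1&1\end{pmatrix},\qquad\begin{pmatrix}7&1&5\\1&1&1\end{pmatrix}.$$

Likelihood methods for (1.1) and related constraints were developed by Bartolucci et al. (2001) and Colombi and Forcina (2001); Agresti and Coull (2002) give a survey. The algorithms are local, and for constrained marginal models Evans and Forcina (2013) advise trying several starting values. A false maximum would distort both the estimate and the likelihood ratio test. Convexity is available under the much stronger assumption of total positivity (Lauritzen et al. 2021). For Gaussian graphical models with nonnegative covariances on the edges, Lauritzen and Zwiernik (2022) avoid the nonconvex likelihood by using a different estimator. To our knowledge, no exact convex formulation has been published for the MLE under (1.1).

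In this paper we give one, for tables of any dimension. We make the marginal survival probabilities free variables and replace the pivotal cell by a *pivotal chain*, an increasing sequence of cells that absorbs all the missing mass without violating any constraint. We also classify the sign patterns, and the types of odds ratio, for which an exact GP exists. Reversing the inequality for all pairs turns a polynomial-time problem into an NP-hard one.

Section 2 treats positive dependence, Section 3 constraints of both signs, and Section 4 generalized odds ratios. Section 5 gives two applications and Section 6 lists open cases. The longer proofs are in the appendices.

# 2 Estimation under positive quadrant and orthant dependence

Let $X_k$ take the levels $1,\dots,I_k$, with $I_k\ge2$, for $k=1,\dots,m$. Let $\mathcal X$ be the set of cells and put $K=\sum_kI_k$. A *table* is a probability vector on $\mathcal X$. For a nonnegative array $q$, we write $q(D)$ for its sum over a set $D$ of cells. Inequalities between arrays are cellwise. The counts $n_x$ have total $n$, the set of nonempty cells is $\mathcal O$, and the log-likelihood is

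$$\ell(p)=\sum_{x\in\mathcal O}n_x\log p_x .$$

A *model* $\mathcal M$ is a nonempty set of tables that is the closure of its strictly positive members. We say that $\mathcal M$ *has an exact GP* if there is a finite system of posynomial inequalities, in variables $q=(q_x)_{x\in\mathcal X}$ and any auxiliary variables, such that:

- every feasible $q$ satisfies $q\le p$ for some $p\in\mathcal M$;
- every strictly positive $p\in\mathcal M$ is a feasible value of $q$.

The supremum of $\ell(q)$ under this system then equals the maximum of $\ell$ over $\mathcal M$. The definition puts no limit on the size of the system.

A table $p\in\mathcal M$ with $\ell(p)>-\infty$ is *stationary* if $\ell(r)\le\ell(p)+o(\|r-p\|)$ as $r\to p$ within $\mathcal M$. Local maxima and Karush–Kuhn–Tucker points in $\mathcal M$ are stationary. The next lemma carries the standard convexity of a GP back to the model. Log-convexity plays a similar role in Nash bargaining (Qin et al. 2015).

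**Lemma 1.** *If $\mathcal M$ has an exact GP, then every stationary point is an MLE, and the MLE is unique when no cell is empty.*

*Proof.* The feasible set of a GP is closed under weighted geometric means. So for positive $p,p'\in\mathcal M$ and $0<t<1$, some $r_t\in\mathcal M$ satisfies $r_t\ge p^{1-t}(p')^t$. By compactness this holds for all $p,p'\in\mathcal M$.

Suppose $\ell(p)$ is finite and not maximal. Choose a positive $p'\in\mathcal M$ with $\ell(p')>\ell(p)$. Then $r_t\ge p-O(t)$, and both tables sum to one, so $\|r_t-p\|=O(t)$. Also $\ell(r_t)-\ell(p)\ge t\{\ell(p')-\ell(p)\}$. Hence $p$ is not stationary.

If $p\ne p'$ are MLEs, then $\sqrt{pp'}$ has mass below one, so $r_{1/2}$ exceeds it in some cell. With no empty cells this gives $\ell(r_{1/2})>\ell(p)$, a contradiction. □

## 2.1 Two-way contingency tables

Introduce variables $s_{k,i}$ for $P(X_k\ge i)$, with the constants $s_{k,1}=1$ and $s_{k,I_k+1}=0$. For a table $q$ with these marginals, (1.1) is equivalent to either one of

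$$\begin{aligned}q(X_1\ge i,X_2<j)+s_{1,i}s_{2,j}&\le s_{1,i},\\ q(X_1<i,X_2\ge j)+s_{1,i}s_{2,j}&\le s_{2,j}.\end{aligned}\tag{2.1}$$

We impose both, and ask only that the row and column sums of $q$ do not exceed those prescribed by $s$. All these constraints are posynomial after division by their right sides.

The missing row and column masses can be placed on an increasing chain of cells. Such a chain cannot meet both $\{X_1\ge i,X_2<j\}$ and $\{X_1<i,X_2\ge j\}$. So for each $(i,j)$ one inequality in (2.1) is unaffected, and one is enough for the completed table to be PQD.

## 2.2 Extension to multi-way contingency tables

Let $\mathcal S$ be a family of subsets of $\{1,\dots,m\}$, each of size at least two, that is closed under taking subsets of size at least two. Let $\mathcal U$ be the collection of orthants

$$U=\{x:x_k\ge u_k\text{ for all }k\in A\},\qquad A\in\mathcal S,\quad 2\le u_k\le I_k .$$

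Define $\mathcal M(\mathcal S)$ by

$$p(U)\ge\prod_{k\in A}p(X_k\ge u_k)\quad\text{for all }U\in\mathcal U. \tag{2.2}$$

If $\mathcal S$ consists of pairs, this is PQD of those pairs. If it contains all sets of size at least two, this is positive upper orthant dependence. Lower orthant dependence is obtained by reversing all levels.

To *jitter* a table, replace each coordinate, independently and with a small probability, by a uniformly chosen level. The result is strictly positive. Conditioning on the set of replaced coordinates shows that (2.2) is preserved. Thus $\mathcal M(\mathcal S)$ is a model in our sense.

Put $D_{U,k}=\{x:x_k\ge u_k\}\setminus U$, and consider the GP

$$\begin{array}{lll}\text{minimize}&\prod_{x\in\mathcal O}q_x^{-n_x}&\\ \text{subject to}&q(X_k=i)+s_{k,i+1}\le s_{k,i},&1\le k\le m,\ 1\le i\le I_k,\\ &q(D_{U,k})+\prod_{l\in A}s_{l,u_l}\le s_{k,u_k},&U\in\mathcal U,\ k\in A.\end{array}\tag{2.3}$$

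**Theorem 1.**

*(a) A nonnegative array $q$ and a vector $s$ satisfy the constraints in (2.3) if and only if some $p\in\mathcal M(\mathcal S)$ has marginal survival probabilities $s$ and satisfies $p\ge q$. The difference $p-q$ can be taken to lie on an increasing chain of at most $K-m+1$ cells. In particular, $\mathcal M(\mathcal S)$ has an exact GP.*

*(b) Suppose that the highest level of each variable is observed. Set $q_x=0$ outside $\mathcal O$, so that (2.3) has at most $n+K$ variables. Then (2.3) attains its optimum, and completing any solution as in (a) gives an MLE.*

*Proof.* (a) If such a $p$ exists, then $(p,s)$ satisfies the constraints, and so does $(q,s)$.

Conversely, let $(q,s)$ satisfy them, and put $t_{k,i}=s_{k,i}-q(X_k\ge i)$. The first group of constraints gives

$$\tau=t_{k,1}\ge t_{k,2}\ge\dots\ge t_{k,I_k+1}=0,\qquad\text{where }\tau=1-q(\mathcal X).$$

For $0<w\le\tau$, let $c(w)$ be the cell with coordinates $c_k(w)=\max\{i:t_{k,i}\ge w\}$. These cells form a chain with at most $1+\sum_k(I_k-1)$ members. Let $\rho$ be the image under $c$ of Lebesgue measure on $(0,\tau]$. This is the classical Fréchet upper coupling (Joe 1997), applied to the missing marginal masses. It satisfies

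$$\rho(X_k\ge i)=t_{k,i},\qquad \rho(U)=\min_{k\in A}t_{k,u_k}.$$

Therefore $p=q+\rho$ is a table with marginals $s$, and

$$p(U)=q(U)+\min_{k\in A}t_{k,u_k}=\min_{k\in A}\{s_{k,u_k}-q(D_{U,k})\}\ge\prod_{l\in A}s_{l,u_l}.$$

(b) An MLE exists by compactness. It is positive on $\mathcal O$, so its survival probabilities $s_{k,i}$, $i\le I_k$, are positive. It therefore gives a feasible point of (2.3). By (a), no feasible point is better, and completing a solution does not lower its likelihood. □

The assumption in (b) costs nothing. Merging an unobserved top level into the level below preserves (2.2) and does not lower the likelihood. Such levels can therefore be deleted, together with any variable left with a single level.

**Theorem 2.** *The following hold for $\mathcal M(\mathcal S)$ and arbitrary counts.*

*(a) Every stationary point, and in particular every local maximum of finite log-likelihood, is an MLE.*

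*(b) If $\mathcal S$ consists of pairs, all MLEs agree on the nonempty cells.*

*(c) A table in $\mathcal M(\mathcal S)$ whose log-likelihood is within $\varepsilon$ of the maximum can be computed, as a list of its nonzero cells, in time polynomial in $n$, $K$, $|\mathcal U|$ and $\log(1/\varepsilon)$. If $\mathcal S$ consists of pairs, then $|\mathcal U|\le K^2$.*

*Proof.* See Appendix A. □

**Remarks:**

1. Part (a) also applies to existing local algorithms. If one of them reaches a Karush–Kuhn–Tucker point of this model, no other starting value needs to be tried.

2. Empty cells can be essential. Take $m\ge3$ binary variables with all pairs PQD, and $m$ observations, the $k$th having only $X_k$ at its high level. By symmetry and convexity, (2.3) reduces to maximizing $q$ subject to $q\le s(1-s)$ and $(m-1)q\le1-s$. So $s=1/(m-1)$, and each observed cell receives $(m-2)/(m-1)^2$. The chain places the remaining mass $1/(m-1)^2$ on the empty cell in which all variables are high.

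# 3 Estimation under dependence constraints of both signs

Let $\Gamma$ be a simple graph on $\{1,\dots,m\}$ with a sign $\sigma_e=\pm1$ on each edge. Let $\mathcal M_\Gamma$ consist of the tables that are PQD on the positive edges and NQD on the negative edges. Jittering multiplies each covariance between functions of two different coordinates by a positive constant, so $\mathcal M_\Gamma$ is a model.

## 3.1 Sign patterns with an exact GP

The graph is *balanced* if every cycle contains an even number of negative edges.

**Theorem 3.** *For any numbers of levels $I_k\ge2$, the following are equivalent:*

*(i) $\Gamma$ is balanced;*

*(ii) $\mathcal M_\Gamma$ has an exact GP;*

*(iii) the MLE in $\mathcal M_\Gamma$ is unique for every data set with no empty cells.*

*When they hold, all the conclusions of Theorem 2 apply to $\mathcal M_\Gamma$.*

*Proof.* A balanced graph becomes positive after some variables are reversed. For an unbalanced graph we construct symmetric data with no symmetric MLE. See Appendix B. □

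Each edge by itself has an exact GP, but a triangle of negative edges has none, whatever auxiliary variables are used. This qualifies the suggestion of Wang et al. (2015) that GP-feasible constraints can be mixed. The inequalities can always be combined, but exactness may be lost.

## 3.2 Negative dependence of all pairs

By Theorem 2, the model in which all pairs are PQD can be fitted in polynomial time. Its negative counterpart cannot, unless P = NP.

**Theorem 4.** *Given a list of observations of binary variables $X_1,\dots,X_m$, with $m$ part of the input, it is NP-hard to compute*

$$\max\{\ell(p):\ \mathrm{Cov}_p(X_a,X_b)\le0\text{ for all }a\ne b\}$$

*to within additive error $1$.*

*Proof.* See Appendix C. □

A related classical result is the hardness of deciding whether prescribed pairwise moments are attainable (Pitowsky 1991). In Theorem 4 the constraints depend only on $m$ and are always feasible, so the hard instance has to be encoded in the data.

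# 4 Estimation under constraints on generalized odds ratios

Consider an $I\times J$ table. At each cut $i$ of an ordinal variable there are four standard ways to choose a lower set $A^-$ and an upper set $A^+$ of levels.

| Type | $A^-$ | $A^+$ |
|---|---|---|
| local (L) | $\{i\}$ | $\{i+1\}$ |
| global (G) | $\{\le i\}$ | $\{>i\}$ |
| continuation (C) | $\{i\}$ | $\{>i\}$ |
| reverse continuation (R) | $\{\le i\}$ | $\{i+1\}$ |

Choose one type for the rows and one for the columns, and require at every pair of cuts that

$$p(A^-\times B^+)\,p(A^+\times B^-)\le p(A^-\times B^-)\,p(A^+\times B^+).\tag{4.1}$$

Taking the closure of the positive tables that satisfy (4.1) gives sixteen models (Douglas et al. 1990). They include total positivity (LL), stochastic ordering (LG), hazard rate ordering (LC) and PQD (GG). They also include the right tail increasing (CG), left tail decreasing (RG), and corner set monotone (CC, RR) models.

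**Theorem 5.** *For all $I,J\ge2$, the fourteen models other than CR and RC have exact GPs with $O(IJ)$ variables and constraints. Their stationary points are therefore MLEs. If $I,J\ge4$, then for each of CR and RC some counts give a local maximum that is not global, and no exact GP exists.*

*Proof.* See Appendix D. □

The seven models with an L have known convex formulations (Dykstra et al. 1991, Bricker et al. 1997, Lim et al. 2009). The contribution of Theorem 5 concerns the other nine.

# 5 Applications

## 5.1 Simultaneous constraints on several marginals

The completion in Theorem 1(a) has exactly the marginals $s$. So, when each top level is observed, any posynomial constraints on $s$ can be appended to (2.3) and the reformulation remains exact. Examples are known one-way marginals, marginal homogeneity $s_{a,i}=s_{b,i}$, and stochastic ordering $s_{a,i}\le s_{b,i}$.

Another example is the ordering $p(X_k=1)\le\dots\le p(X_k=I_k)$, which reads

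$$s_{k,i}+s_{k,i+2}\le 2s_{k,i+1},\qquad 1\le i<I_k .$$

It can be imposed on any number of variables at once, with or without dependence constraints. Wang et al. (2015) left open the case of several sets of ordered marginals. This settles it for totally ordered one-dimensional marginals.

## 5.2 Continuous data

Given points $x^{(1)},\dots,x^{(n)}\in\mathbb R^m$, the nonparametric MLE maximizes $\prod_jP(\{x^{(j)}\})$ over all distributions in which the chosen pairs are PQD.

Round each coordinate down to the nearest observed value, or up to the smallest observed value if there is none below. This monotone map preserves PQD and does not lower the mass of any sample point. The problem therefore reduces to a table with at most $n$ levels per variable. By Theorems 1 and 2, the nonparametric MLE exists and its masses at the sample points are unique. It is given by a GP with $O(mn)$ variables and $O(m^2n^2)$ constraints.

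# 6 Discussion

Geometric programming solves the likelihood problem exactly for several dependence models that are not convex in their usual coordinates. For pairwise quadrant constraints, its reach is determined by the balance of the sign pattern.

Some cases remain open. We have not treated association, meaning nonnegative covariance of all increasing functions, or the simultaneous imposition of upper and lower orthant dependence when $m\ge3$. Theorem 5 does not classify CR and RC when one variable has fewer than four levels. All our results concern a fixed data set, and we have not studied the sampling distribution of the estimator in Section 5.2.

# Appendix A: Proof of Theorem 2

**Part (a).** This follows from Theorem 1(a) and Lemma 1.

**Part (b).** Let $p,p'$ be MLEs with marginals $s,s'$, and suppose $p_x\ne p'_x$ for some $x\in\mathcal O$. Put $q=\sqrt{pp'}$ and $\bar s=(s+s')/2$. We show that $(q,\bar s)$ satisfies the constraints in (2.3), strictly in every constraint that contains $q_x$.

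For the first group this holds because $q\le(p+p')/2$, with strict inequality at $x$. A constraint in the second group concerns a set $D=\{X_a\ge i,X_b<j\}$. The Cauchy–Schwarz inequality, PQD and the arithmetic–geometric mean inequality give, in turn,

$$q(D)\le\sqrt{p(D)p'(D)}\le\sqrt{s_{a,i}s'_{a,i}}\sqrt{(1-s_{b,j})(1-s'_{b,j})}\le\bar s_{a,i}(1-\bar s_{b,j}).$$

Suppose $x\in D$ and equality holds throughout. All the factors are then positive. The last equality forces $s_{a,i}=s'_{a,i}$ and $s_{b,j}=s'_{b,j}$. The middle one then gives $p(D)=p'(D)$, and the first makes $p$ and $p'$ proportional on $D$. This contradicts $p_x\ne p'_x$.

We can therefore increase $q_x$ slightly and keep all the constraints. Theorem 1(a) then gives a table in the model with likelihood above the maximum, a contradiction.

**Part (c).** Delete unobserved top levels and use the program of Theorem 1(b), which is convex in the logarithms of its variables. The uniform table lies in the model, so at an optimum $\log q_x\ge-n\log|\mathcal X|$ for all $x\in\mathcal O$. Each variable $s_{k,i}$ lies between some such $q_x$ and $1$. We may thus restrict all logarithms to $[-(n+1)\log(2|\mathcal X|),0]$.

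The point with uniform marginals and $q_x=1/(2|\mathcal X|)$ satisfies every constraint of (2.3) with slack at least $1/(2|\mathcal X|)$. So, in logarithmic coordinates, the feasible region contains a known ball of radius $c/(m|\mathcal X|)$ for an absolute constant $c>0$.

Since $\log|\mathcal X|\le K$, the logarithms of the inner and outer radii are polynomially bounded. The constraints and their gradients can be evaluated in polynomial time. The ellipsoid method (Grötschel et al. 1988) therefore finds a feasible $\varepsilon$-optimal point in the stated time. The chain is obtained by sorting the numbers $t_{k,i}$. □

# Appendix B: Proof of Theorem 3

A signed graph is balanced exactly when its vertices can be split into two sets so that the negative edges are the edges between the sets (Harary 1953). Reversing the levels of the variables in one set then turns every constraint into PQD. So (i) implies (ii) and the conclusions of Theorem 2. Lemma 1 shows that (ii) implies (iii).

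Now let $\Gamma$ be unbalanced. Take a shortest cycle with an odd number of negative edges, and let $h\ge3$ be its length. It has no chord, since a chord would create a shorter such cycle.

A sign vector $z$ on the cycle *breaks* the edge $e=\{a,b\}$ if $\sigma_ez_az_b=-1$. Every $z$ breaks an odd number of cycle edges, and each odd set of these edges is broken by exactly two opposite vectors. Let $v\ge3$ be the largest odd integer not exceeding $h$.

Let $Z_k$ be the sign of $X_k-(I_k+1)/2$, with ties decided by independent fair coins. Let $T$ be the set of cells in which every cycle variable is at its lowest or highest level and $Z$ breaks $v$ edges. Call a table *symmetric* if it is unchanged by reversing the levels of all variables. This reversal preserves both $T$ and $\mathcal M_\Gamma$.

**Step 1: a bound for symmetric tables.** The function $E(Z_k\mid X_k)$ is nondecreasing. Hence every table in $\mathcal M_\Gamma$ has $\sigma_e\mathrm{Cov}(Z_a,Z_b)\ge0$ on each edge. Under a symmetric table $EZ_k=0$, so each edge is broken with probability at most $1/2$. Counting broken edges gives $1+(v-1)p(T)\le h/2$, that is,

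$$p(T)\le\theta_0:=\frac{h/2-1}{v-1},\qquad 0<\theta_0<1. \tag{B.1}$$

**Step 2: a table that exceeds the bound.** Let the variables off the cycle be uniform and independent of all others. Put the cycle variables at their extreme levels, so that they are described by sign vectors. Fix a cycle edge $e_0=\{a,b\}$ and a small $\delta>0$, and set

$$\theta=\theta_0+\frac{2\delta^2}{v-1},\qquad \rho_e=\frac12-\frac{\theta v}{h}+2\delta^2\,\mathbf 1\{e=e_0\}.$$

Then $\theta+\sum_e\rho_e=1$, and $\rho_e\to(1-\theta_0)/h>0$ as $\delta\to0$.

Spread mass $\theta$ uniformly over the vectors that break $v$ edges. Give mass $\rho_e/2$ to each of the two vectors that break only $e$. Now $e_0$ is broken with probability $1/2+2\delta^2$, and every other cycle edge with probability $1/2$.

Let $z$ break only $e_0$, and let $z^a$ and $z^b$ be $z$ with coordinate $a$ or $b$ reversed. Each of them breaks one edge. Move mass $\delta$ from $-z$ to $z$, mass $\delta/2$ from $z^a$ to $-z^a$, and mass $\delta/2$ from $z^b$ to $-z^b$. For small $\delta$ all masses remain nonnegative, and the breaking probabilities do not change.

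The mean vector becomes $\delta(2z-z^a-z^b)$. It equals $2\delta z_a$ at $a$ and $2\delta z_b$ at $b$, and is zero elsewhere. Hence

$$\sigma_{e_0}\mathrm{Cov}(Z_a,Z_b)=-4\delta^2+4\delta^2=0,$$

and the covariances on the other cycle edges also vanish. Every remaining edge of $\Gamma$ has an endpoint off the cycle. So the table lies in $\mathcal M_\Gamma$, and it gives mass $\theta/|T|$ to each cell of $T$. After slight jittering we obtain a strictly positive $p^*\in\mathcal M_\Gamma$ with $p^*_x\ge\theta_1/|T|$ on $T$, for some $\theta_1>\theta_0$.

**Step 3: the data.** Take $n_x=N+1$ on $T$ and $n_x=1$ elsewhere. By (B.1) and Jensen's inequality, every symmetric table in the model has $\ell\le N|T|\log(\theta_0/|T|)$. On the other hand,

$$\ell(p^*)\ge N|T|\log(\theta_1/|T|)+\sum_x\log p^*_x .$$

For large $N$, no MLE is symmetric. The counts are symmetric, so the reversal of an MLE is a second MLE, and (iii) fails. □

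# Appendix C: Proof of Theorem 4

We reduce from positive 1-in-3-SAT, which is NP-complete (Garey and Johnson 1979, problem LO4). An instance is a collection of clauses, each a set of three Boolean variables. It is satisfiable if some assignment makes exactly one variable true in each clause.

**Step 1: quadruples.** We construct a set $V$ and a family of $Q$ four-element subsets, called *quadruples*, with two properties.

- If the instance is satisfiable, $V$ has a 4-colouring in which every quadruple receives all four colours.
- Otherwise, every $z\in\{\pm1\}^V$ has a nonzero sum on some quadruple.

The construction is a standard long-code reduction (see Barto et al. 2021), analysed by the eigenvalue argument for products of complete graphs (Alon et al. 2004).

For each clause $C$ take a copy of $\{1,2,3,4\}^C$. Its quadruples are the sets of four points that pairwise differ in every coordinate. For $v\in C$, let $e_C(v,\alpha,\beta)$ be the point with entry $\alpha$ at $v$ and $\beta$ at the other two coordinates. Identify $e_C(v,\alpha,\beta)$ with $e_{C'}(v,\alpha,\beta)$ whenever $v\in C\cap C'$, and call the resulting set $V$. No two points of one copy are identified. A nonconstant point of this form determines $(v,\alpha,\beta)$, and constant points are identified only with points of the same constant value.

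Given a satisfying assignment, colour each point by its entry at the true variable of its clause. This respects the identifications and proves the first property.

For the second, suppose $z$ sums to zero on every quadruple. On the copy for $C$, averaging over the quadruples through a point gives $z+3Wz=0$. Here $W$ averages over the points that differ from the given one in all coordinates. It is the tensor cube of a matrix with eigenvalue $1$ on constants and $-1/3$ on their orthogonal complement. Its $(-1/3)$-eigenspace therefore consists of sums of mean-zero functions of single coordinates.

Such a sum takes at least three values if two summands are nonzero. So $z$ depends on exactly one coordinate $v(C)$. The function $(\alpha,\beta)\mapsto z(e_C(v,\alpha,\beta))$ depends on $\alpha$ if and only if $v=v(C)$. By the identifications, a variable selected in one clause is selected in every clause containing it. The instance is therefore satisfiable.

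**Step 2: the data.** Call a pair in $V$ an *edge* if it lies in a quadruple. Let $\nu\ge|V|$ and $B\ge\max(2|V|^2,1000Q)$ be the smallest such powers of two. A *plain block* is the list of $\nu$ vectors in $\{\pm1\}^V$ formed by the rows of a Sylvester–Hadamard matrix of order $\nu$, restricted to $|V|$ columns.

For each edge $\{a,b\}$ take one such block with column $b$ replaced by column $a$. For each other pair $\{a,b\}$ take three blocks with column $b$ replaced by the negative of column $a$. Add plain blocks until there are $B$ in total. This gives $R=B\nu$ vectors $y^1,\dots,y^R$, with

$$\frac1R\sum_{j=1}^Ry^j_ay^j_b=\begin{cases}1/B&\text{on edges},\\-3/B&\text{on other pairs}.\end{cases}\tag{C.1}$$

The binary variables are $Z_{r,a}\in\{\pm1\}$, for $1\le r\le R$ and $a\in V$. We call $r$ the *layer*. Let $\xi$ range over the rows of a Sylvester–Hadamard matrix of order $R$ and their negatives. For each such $\xi$ and each $j\le R$, take the observation

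$$Z_{r,a}=\xi_r\,y_a^{\,j+r}\qquad(\text{upper index modulo }R).$$

There are $n=2R^2$ observations, so the construction has polynomial size. Under their empirical table $d$, all means are zero, different layers are uncorrelated, and each layer has the covariances (C.1).

Let $S(x)$ be the vector of all $RQ$ quadruple sums in the cell $x$, divided by $\sqrt{RQ}$. Its Euclidean norm is at most $4$. By (C.1),

$$|S(x)|^2=\lambda:=4+12/B\qquad\text{for every }x\in\mathcal O .$$

Four signs with nonpositive covariances have a sum of variance at most $4$. So every table $p$ in the model satisfies

$$E_p|S|^2\le4+|E_pS|^2.\tag{C.2}$$

Write

$$\Lambda(p)=\frac{\ell(d)-\ell(p)}{n}=\sum_{x\in\mathcal O}d_x\log\frac{d_x}{p_x},\qquad \epsilon=1-\frac4\lambda=\frac{3}{B+3}.$$

**Step 3: satisfiable instances.** In each layer independently, choose two of the four colours uniformly at random, and put $+1$ on those colours and $-1$ on the others. The resulting table $\pi$ has zero means and uncorrelated layers. Within a layer its covariances are $-1/3$ on edges and at most $1$ on other pairs. By (C.1), $p=(1-\epsilon)d+\epsilon\pi$ lies in the model, and

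$$\Lambda(p)\le-\log(1-\epsilon)\le 3/B.\tag{C.3}$$

**Step 4: unsatisfiable instances.** Now $|S(x)|^2\ge4/Q$ in every cell. We claim that every $p$ in the model has

$$\Lambda(p)\ge\frac3B\Big(1+\frac1{2Q}\Big).\tag{C.4}$$

Since $Q\ge2$, we may assume $\Lambda:=\Lambda(p)\le4/B$. Let $t=1-p(\mathcal O)$, let $p'$ be $p$ conditioned on $\mathcal O$, and put $H^2=\sum_x(\sqrt{p'_x}-\sqrt{d_x})^2$. The Kullback–Leibler divergence dominates $H^2$, so

$$\Lambda=-\log(1-t)+\Lambda(p')\ge t+H^2.$$

For a unit vector $w$, put $F=\langle w,S\rangle$. Then $E_dF=0$ and $|F|\le4$. The layers are uncorrelated under $d$, and each contributes $\lambda/R$ to $E_d|S|^2$, so $E_dF^2\le\lambda/R$. The identity

$$p'-d=2\sqrt d\,(\sqrt{p'}-\sqrt d)+(\sqrt{p'}-\sqrt d)^2$$

and the Cauchy–Schwarz inequality give $|E_{p'}F|\le2H\sqrt{\lambda/R}+4H^2$. Adding the contribution of the empty cells, which is at most $4t$, and maximizing over $w$, we obtain

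$$|E_pS|^2\le\big(2\sqrt{\lambda\Lambda/R}+4\Lambda\big)^2\le\frac{8\lambda\Lambda}R+32\Lambda^2\le\frac{40\lambda\Lambda}B .$$

Thus (C.2) yields $(1-t)\lambda+4t/Q\le4+40\lambda\Lambda/B$. Divide by $\lambda\in[4,5]$, and use $t\le\Lambda$ and $B\ge1000Q$:

$$\epsilon\le\Lambda\Big(1-\frac4{5Q}+\frac{40}B\Big)\le\Lambda\Big(1-\frac3{4Q}\Big).$$

Since $\epsilon\ge(3/B)(1-3/B)$, (C.4) follows.

On the scale of $\ell$, the bounds (C.3) and (C.4) differ by $3n/(2BQ)\ge3B/Q\ge3000$. An approximation of the maximum to within $1$ therefore decides satisfiability. □

# Appendix D: Proof of Theorem 5

Transposing the table exchanges the two types. Reversing both variables exchanges C and R in both positions. So it suffices to treat LL, LG, LC, GG, CG, CC and CR. We abbreviate $p(X_1=i,X_2>j)$ as $p(i,>j)$, and similarly for other sets.

**Proof for the fourteen models.**

Theorem 1 covers GG. For the others we list the constraints and the table $p\ge q$ built from a feasible point. Conversely, each positive table in the model is feasible when the auxiliary variables take their stated meanings. Dependence constraints range over $i<I$ and $j<J$.

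*LL.* Let $z$ stand for the table. Require $q\le z$, $\sum z_{ij}\le1$ and $z_{i,j+1}z_{i+1,j}\le z_{ij}z_{i+1,j+1}$. Normalize $z$ to obtain $p$.

*LG and LC.* Let $w_i$ stand for the row probabilities and $t_{ij}$ for $P(X_2\ge j\mid X_1=i)$, with $t_{i1}=1$ and $t_{i,J+1}=0$. Require $\sum_iw_i\le1$ and, in every cell, $q_{ij}/w_i+t_{i,j+1}\le t_{ij}$. Condition (4.1) becomes

$$t_{i,j+1}\le t_{i+1,j+1}\quad\text{(LG)},\qquad t_{i,j+1}t_{i+1,j}\le t_{ij}t_{i+1,j+1}\quad\text{(LC)}.$$

Normalize $w$ and put $p_{ij}=w_i(t_{ij}-t_{i,j+1})$.

*CG.* Adding $p(i,\le j)\,p(>i,\le j)$ to both sides of (4.1) gives

$$p(X_1=i)\,p(>i,\le j)\le p(i,\le j)\,p(X_1>i).$$

Let $v_{ij}$ stand for $p(i,\le j)$, with $v_{i0}=0$. Require $\sum_iv_{iJ}\le1$, the inequality $v_{i,j-1}+q_{ij}\le v_{ij}$ in every cell, and

$$\frac{v_{iJ}}{v_{ij}}\sum_{a>i}v_{aj}+\sum_{a\le i}v_{aJ}\le1.\tag{D.1}$$

Put $p_{ij}=v_{ij}-v_{i,j-1}$ and add the missing mass to the cell $(I,J)$. That cell enters none of the terms in (D.1), so (D.1) is exactly (4.1) for $p$.

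*CC.* Let $z$ stand for the table. Require $q\le z$, $\sum z_{ij}\le1$ and

$$\frac{z(i,>j)\,z(>i,j)}{z_{ij}}+z(X_1\le i\text{ or }X_2\le j)\le1.\tag{D.2}$$

Add the missing mass to $(I,J)$. Then $p(>i,>j)=1-z(X_1\le i\text{ or }X_2\le j)$, so (D.2) is exactly (4.1) for $p$.

**Proof for CR.**

After the columns are reversed, the constraints are

$$p_{ij}\,p(>i,>j)\le p(i,>j)\,p(>i,j).\tag{D.3}$$

Relabel the last four rows and columns as $1,\dots,4$. Take the counts

$$n_{31}=n_{13}=2N,\qquad n_{42}=n_{24}=n_{44}=N,\qquad n_{32}=n_{23}=1,$$

with all others zero.

*Step 1: an attainable bound.* Within rows 3 and 4, let $c$, $y$ and $z$ be the masses of column 1, column 2 and columns 3–4. Let $a_1,a_2,a_3$ be the shares of row 3 in these three masses. Define $c',y'$ and $b_1,b_2,b_3$ in the same way for the transposed table. For tables of positive likelihood, (D.3) at $(3,1)$, $(3,2)$ and $(3,3)$ reads

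$$a_1\le\frac{ya_2+za_3}{y+z},\qquad a_2\le a_3,\qquad p_{44}\le z(1-a_3)(1-b_3).$$

The constraints at $(1,3)$ and $(2,3)$ are the transposed versions of the first two. Hence the likelihood is at most

$$(cc')^{2N}(yy')^{N+1}z^N\;\Phi\Big(\frac z{y+z},a_2,a_3\Big)\,\Phi\Big(\frac z{y'+z},b_2,b_3\Big),\tag{D.4}$$

where

$$\Phi(w,\alpha,\beta)=\{(1-w)\alpha+w\beta\}^{2N}\alpha(1-\alpha)^N(1-\beta)^N .$$

This bound is attained in the model whenever the five masses are positive with sum one, $0<a_2\le a_3<1$ and $0<b_2\le b_3<1$. To see this, take equality in the bounds on $a_1$, $b_1$ and $p_{44}$. The resulting table is positive on twelve cells and zero elsewhere. The constraint (D.3) at a cell involves only cells with no smaller indices. So the zero cells can be filled with arbitrarily small positive masses, in decreasing order of $i+j$, while keeping (D.3). After normalization, this exhibits the table as a limit of positive members of the model.

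*Step 2: a local maximum.* Let $p^*$ be such a table with $(c,c',y,y',z)$ proportional to $(2N,2N,N+1,N+1,N)$ and all shares equal to $a^*=(2N+1)/(4N+1)$. These masses maximize $(cc')^{2N}(yy')^{N+1}z^N$. The share $a^*$ maximizes $\Phi(w,\alpha,\alpha)=\alpha^{2N+1}(1-\alpha)^{2N}$, which does not depend on $w$. At $p^*$ we have $w=N/(2N+1)$ and

$$\frac{\partial\log\Phi}{\partial\beta}=(4N+1)\Big\{\frac{2N^2}{(2N+1)^2}-\frac12\Big\}<0 .$$

So $\Phi(w,\alpha,\beta)\le\Phi(w,\alpha,\alpha)$ at all nearby points with $\beta\ge\alpha$. By (D.4), $p^*$ is a local maximum.

*Step 3: a better table.* Keep $c$, $c'$ and $y+y'+z$ as in $p^*$. Take $y:y':z=1:1:3$, $a_3=b_3=2/3$, and $a_2=b_2=\eta$ for a small $\eta>0$. As $N\to\infty$, the $N$th root of the likelihood ratio of this table to $p^*$ tends to

$$\frac{\frac3{125}\big\{(\frac12+\frac\eta4)^2(1-\eta)/3\big\}^2}{\frac1{27}\cdot\frac1{256}} .$$

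This tends to $6912/6000>1$ as $\eta\to0$. For small $\eta$ and large $N$, the local maximum $p^*$ is therefore not global. By Lemma 1 the model has no exact GP. □
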